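# Under ETH, Lifted Marginal MAP Is Fractional-Exponential in Model Size and Number of Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference aims at running times governed by the number of orbits of a distribution. Holtzen, Millstein and Van den Broeck compute the partition function and the most probable explanation of a factor graph with a number of graph isomorphism calls polynomial in this parameter. We ask what survives when summation and maximization are combined. Let $L$ be the size of a Boolean factor graph, given by explicit tables, plus its number of orbits. Let $\exp_\gamma$ be the $\gamma$-th iterate of the exponential function. We prove that there are constants $0<\alpha<\beta<1$ such that exact marginal MAP can be solved in time $O(\exp_\beta(L))$ but, under the Exponential Time Hypothesis (ETH), not in time $O(\exp_\alpha(L))$. The cause is an unconditional fact about permutation groups: the largest number of orbits on partial assignments, as a function of the number of orbits on complete assignments, also lies between two fractional iterates of the exponential.

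## 1 INTRODUCTION

Symmetry can make probabilistic inference tractable when independence does not. The symmetries of a model divide its assignments into *orbits* of equal probability, and a lifted algorithm handles a whole orbit at once.

Holtzen et al. (2019) made this a guarantee for arbitrary factor graphs. For a model with $n$ Boolean variables and $N$ orbits, their algorithm generates all orbits with at most $nN$ calls to a graph isomorphism tool. It can then sum over all variables or maximize over all variables. The next standard query is *marginal MAP*, which maximizes over a chosen set of variables and sums out the rest.

This paper shows that, under ETH, the polynomial guarantee does not extend to marginal MAP, and it identifies the kind of bound that replaces it. The answer is a *fractional exponential*. The best-known example is a half-exponential function, which gives $e^x$ when composed with itself. Such functions grow faster than every quasi-polynomial and slower than $2^{x^\varepsilon}$ for every $\varepsilon>0$.

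First, we construct Boolean factor graphs in which partial assignments can carry far more distinct names than there are orbits. This lets us encode 3-SAT in a marginal MAP query on a model with few orbits. Unless 3-SAT on $v$ variables can be solved in time $2^{v^{o(1)}}$, every exact algorithm needs fractional-exponential time in the model size plus $N$ (Theorem 4.3). The bound is not specific to orbit generation, and it holds without evidence.

Next, we prove that for any permutation group with $N$ orbits on Boolean assignments, and any fixed $q$, the number of orbits on $q$-colorings is at most fractional-exponential in $N$ (Theorem 5.1). This gives an unconditional fractional-exponential algorithm (Theorem 5.2). Under the same hypothesis on 3-SAT, the two bounds decide which running times built from arithmetic, $\exp$ and $\log$ are achievable, and none of them is optimal (Corollary 5.1).

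Our upper and lower bounds use different fractional iterates, and we do not optimize either. The hardness result concerns exact inference and uses factors of logarithmic arity.

## 2 MOTIVATION

A candidate solution to marginal MAP is a partial assignment, in which each variable is true, false or summed out. We therefore need to compare orbits on 3-colorings with orbits on 2-colorings. For $n$ exchangeable variables these counts are $\binom{n+2}{2}$ and $n+1$, which suggests that the two are polynomially related.

Consider instead four variables with no symmetry. They have 16 complete assignments, the vertices of a four-dimensional cube. They have 32 partial assignments that leave exactly one variable free, the edges of the cube. Four variables can thus store a five-bit name. About $0.8k$ variables can store a $k$-bit name.

Symmetry amplifies this saving. A $k$-bit name $u$ is determined by the *unordered* set of pairs $(i,u_i)$, and each pair is a name of about $\log_2 k$ bits. We store these short names in $k$ interchangeable copies of a smaller gadget. An orbit records only how many copies lie in each orbit of the smaller gadget. Nesting this construction gives the following bounds.

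| Nesting depth | Logarithm of the number of orbits, for $2^k$ names |
|---|---|
| 0 | $0.8k+O(1)$ |
| 1 | $O(k^{0.8}\log k)$ |
| 2 | $2^{O((\log k)^{0.8}\log\log k)}$ |

At depth two, the number of names is already more than quasi-polynomial in the number of orbits. Each further level roughly exponentiates both quantities. They become towers of equal height with different numbers on top, and such towers are related by a fractional exponential.

## 3 BACKGROUND

This section fixes the definitions. Appendix A lists the main symbols.

### 3.1 GROUP THEORY

Let $G$ be a permutation group on $n\ge1$ variables. We write $N_q(G)$ for its number of orbits on $q$-colorings of the variables. An unqualified *orbit* is an orbit on Boolean assignments, and a *variable orbit* is an orbit on the variables. The number of true variables is invariant, so $N_2(G)\ge n+1$.

The wreath product $K\wr S_b$ acts on $b$ copies of the variables of $K$. It applies $K$ independently to the copies and permutes them. If $N_2(K)=m$, then
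$$N_2(K\wr S_b)=\binom{b+m-1}{b}\le (b+1)^m .$$

**Definition 3.1.** For real $N\ge2$, let $\Phi_q(N)$ be the maximum of $N_q(G)$ over all finite permutation groups with $N_2(G)\le N$.

This maximum is at most $q^N$, and it is nondecreasing in $q$ and $N$.

### 3.2 FACTOR GRAPHS & MARGINAL MAP

A factor graph $\mathcal F$ has Boolean variables and factors given by explicit tables of nonnegative rationals. We write $F(\mathbf x)$ for the product of the factors and $|\mathcal F|$ for the encoding length.

As in Bui et al. (2013) and Holtzen et al. (2019), symmetries come from a colored graph with a node for each variable and each factor. Variable nodes share a color of their own. Factor nodes are colored by their tables. Edges are colored by argument position, and two positions share a color when exchanging them leaves the table unchanged. Let $\mathbb A(\mathcal F)$ be the group induced on the variables by the automorphisms of this graph. It leaves $F$ invariant. Put
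$$N(\mathcal F)=N_2(\mathbb A(\mathcal F)),\qquad L=|\mathcal F|+N(\mathcal F).$$

**Definition 3.2.** A *marginal MAP* instance consists of $\mathcal F$, a set $Q$ of query variables, and an assignment $\mathbf e$ to a disjoint, possibly empty, set of observed variables. The other variables are hidden. The task is to find the maximum and a maximizer of
$$V(\mathbf a)=\sum_{\mathbf h}F(\mathbf a,\mathbf e,\mathbf h),$$
where $\mathbf a$ ranges over assignments to $Q$ and $\mathbf h$ over assignments to the hidden variables.

Our conditional results need only the following consequence of ETH (Impagliazzo and Paturi, 2001).

**Hypothesis H.** No deterministic algorithm solves 3-SAT on $v$ variables in time $2^{v^{o(1)}}$.

### 3.3 FRACTIONAL EXPONENTIALS

We use the generalized logarithm of Clenshaw and Olver (1984). Set $\Lambda(x)=x$ on $[0,1]$ and $\Lambda(x)=1+\Lambda(\ln x)$ for $x>1$. This is a continuous increasing bijection of $[0,\infty)$. It is 1-Lipschitz, because $\Lambda'(x)=\Lambda'(\ln x)/x$ for $x>1$.

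**Definition 3.3.** Whenever $\Lambda(x)+\gamma\ge0$, let $\exp_\gamma(x)=\Lambda^{-1}(\Lambda(x)+\gamma)$.

Then $\exp_1=\exp$, $\exp_{-1}=\ln$, and $\exp_\gamma\circ\exp_{\gamma'}=\exp_{\gamma+\gamma'}$. For fixed $C\ge1$ and $\varepsilon>0$,
$$\exp\big((\ln x)^C\big)\le \exp_\varepsilon(x)\quad\text{for all large }x. \tag{1}$$
Indeed, the fourth iterated logarithms of $\exp((\ln x)^C)$ and $x$ differ by $o(1)$, so their $\Lambda$-values do too. In particular, $\exp_\varepsilon$ dominates every polynomial. Hence $\exp_{-\varepsilon}(x)=x^{o(1)}$, and $\exp_\gamma(x)\le2^{x^{o(1)}}$ for every fixed $\gamma<1$.

Both of our bounds use the next lemma.

**Lemma 3.1.** *Suppose that $0\le\varphi(x)\le x/2$ and $\varphi(e^x)\le e^{\varphi(x)}$ for all $x\ge x_0\ge1$. Then there is $\delta\in(0,1)$ with $\varphi(x)\le\exp_{-\delta}(x)$ for all $x\ge x_0$.*

*Proof.* By compactness, choose $\delta\in(0,1)$ with $\Lambda(x)-\Lambda(x/2)\ge\delta$ on $[x_0,e^{x_0}]$. On this interval, $\Lambda(\varphi(x))\le\Lambda(x)-\delta$. If this inequality holds at $x$, then
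$$\Lambda(\varphi(e^x))\le 1+\Lambda(\varphi(x))\le\Lambda(e^x)-\delta,$$
so it holds at $e^x$. The iterated images of the interval cover $[x_0,\infty)$. ∎

## 4 LOWER BOUNDS

We first formalize the gadget of Section 2. We then use it to count orbits of partial assignments and to encode 3-SAT.

### 4.1 NAME TAGS

Consider a Boolean circuit with *inputs*, *gates*, an *output* gate $y$, and $k$ external variables called the *challenge*. We regard each gate as a variable, with one 0/1-valued factor that forces its value. A partial assignment to the inputs **answers to** $w\in\{0,1\}^k$ if, when the challenge is $w$, every completion of the inputs gives $y=1$.

**Definition 4.1.** A *$k$-bit tag* is such a circuit together with a set $Q_u$ of inputs for each $u\in\{0,1\}^k$, such that:

- **(T1)** every assignment to $Q_u$ answers to at most one string;
- **(T2)** some assignment $\mathbf a_u$ to $Q_u$ answers to $u$.

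A tag comes with a group $K$ of symmetries of its factor graph that preserves the set of inputs and fixes the output and every challenge variable. We regard $K$ as acting on the inputs and gates only.

**Flat tags.** Let $s=\lceil k/5\rceil$. Pad $u$ with zeros to length $5s$, and read each group of five bits as an edge of the four-dimensional cube, using a fixed bijection. The product of these edges is an $s$-dimensional subcube $C_u\subseteq\{0,1\}^{4s}$, and $u\mapsto C_u$ is injective.

The tag has $4s$ inputs $\mathbf x$ and one gate, $y=[\mathbf x\in C_w]$. Let $Q_u$ be the $3s$ coordinates that are constant on $C_u$. An assignment to $Q_u$ defines an $s$-dimensional subcube, which lies in $C_w$ exactly when it equals $C_w$. This gives (T1) and (T2). We take $K$ trivial, so $N_2(K)=2^{4s+1}$.

**Nested tags.** Let $k\ge4$ and $k'=\lceil\log_2k\rceil+1$, so that $k'<k$. Encode pairs $(i,\sigma)\in\{1,\dots,k\}\times\{0,1\}$ by distinct $k'$-bit strings $\langle i,\sigma\rangle$.

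Take $k$ copies of a $k'$-bit tag with group $K'$, and call their outputs $y_1,\dots,y_k$. Their common challenge is a register $r$ of $k'$ new inputs. The new output is
$$y=\big[r\notin\{\langle i,w_i\rangle:1\le i\le k\}\big]\ \vee\ y_1\vee\dots\vee y_k .$$
Let $Q_u$ consist of the set $Q_{\langle i,u_i\rangle}$ in copy $i$, for each $i$. It does not include the register.

The copies have disjoint inputs. So for fixed $r$, the disjunction of their outputs holds under every completion exactly when one particular output does. Therefore:

> **(★)** An assignment to $Q_u$ answers to $w$ if and only if, for each $i$, some copy answers to $\langle i,w_i\rangle$.

Assigning $\mathbf a_{\langle i,u_i\rangle}$ to copy $i$ gives (T2). The copies answer to at most $k$ strings in total, whereas answering to two different $w$ would require at least $k+1$. This gives (T1).

The new factor is symmetric in $y_1,\dots,y_k$. We can thus take $K=K'\wr S_k$, fixing $r$ and $y$. Then
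$$N_2(K)\le 2^{k'+1}(k+1)^{N_2(K')}\le 8k\,(k+1)^{N_2(K')}.$$

**Choosing the depth.** Set $m(k)=32$ for $1\le k\le3$, and for $k\ge4$ set
$$m(k)=\min\Big\{2^{4\lceil k/5\rceil+1},\ 8k\,(k+1)^{m(k')}\Big\}.$$
Let $\mathcal T_k$ be flat for $k\le3$. For larger $k$, let it be the flat tag or the nested tag built from $\mathcal T_{k'}$, whichever attains the minimum. Its group has at most $m(k)$ orbits.

The name length decreases strictly along the recursion, so $\mathcal T_k$ has at most $k^2\cdot k'!=2^{O(k)}$ gates. Each factor has $O(k)$ arguments. Hence the tag, including all its tables, can be built in time $2^{O(k)}$.

**Lemma 4.1.** *There is $\delta\in(0,1)$ such that $m(k)\le\exp_{-\delta}(2^k)$ for all large $k$.*

*Proof.* By induction, $m$ is nondecreasing and at least 32. Put $\mu(x)=m(\lceil\log_2x\rceil)$. The flat tag gives $\mu(x)\le64x^{0.8}$. For $k=\lceil\log_2x\rceil\ge4$ we have $m(k')=\mu(2k)$, so the nested tag gives
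$$\mu(x)\le 8k\,(k+1)^{\mu(2k)}\le k^{2\mu(2k)}.$$

Let $\varphi(x)=\mu(x^{1.1})(\ln x)^2$ and take $x$ large. Then $\varphi(x)\le64x^{0.88}(\ln x)^2\le x/2$. The integer $k=\lceil\log_2e^{1.1x}\rceil$ satisfies $k\le2x$ and $2k\le x^{1.1}$. Hence
$$\ln\varphi(e^x)\le 2\ln x+2\mu(x^{1.1})\ln(2x)\le\varphi(x).$$
Lemma 3.1 applies, and $m(k)=\mu(2^k)\le\varphi(2^k)$. ∎

From now on, $\delta$ is this constant and $\alpha=\delta/4$.

### 4.2 ORBITS OF PARTIAL ASSIGNMENTS

**Theorem 4.1.** *For all large $N$ and all $q\ge3$, we have $\Phi_q(N)\ge\exp_\alpha(N)$.*

*Proof.* Choose $k$ with $2^k\le\exp_\delta(N)<2^{k+1}$. By Lemma 4.1, the group $K$ of $\mathcal T_k$ has $N_2(K)\le N$.

View each $\mathbf a_u$ as a 3-coloring in which unassigned variables get the third color. Elements of $K$ preserve the property of answering to a given string, and $\mathbf a_u$ answers only to $u$. These $2^k$ colorings therefore lie in different orbits. By (1), $2^k>\frac12\exp_\delta(N)\ge\exp_\alpha(N)$ for large $N$. ∎

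### 4.3 HARDNESS OF MARGINAL MAP

We store the variables of a formula in interchangeable blocks, and we let the maximizer name the blocks using tags. A hidden register then ranges over tests. Some tests check that every name is in use, and the others check the clauses.

**Theorem 4.2.** *Let $v$ be a sufficiently large power of two. From a 3-CNF formula $\psi$ on $v$ variables, one can construct in polynomial time an integer $M$ and a marginal MAP instance without evidence such that:*

1. *every factor has $O(\log v)$ arguments;*
2. *$L\le\exp_{1-\delta/2}(v)$;*
3. *$\psi$ is satisfiable if and only if $\max_{\mathbf a}V(\mathbf a)\ge M$.*

*Proof.* Write $v=2^k$ and index the variables of $\psi$ by $\{0,1\}^k$. The literal $(w,\sigma)$ asserts that variable $w$ has value $\sigma$. Write each clause as a triple of literals, with repetition if needed.

*Construction.* Introduce a register $(\tau,w^1,w^2,w^3,\sigma^1,\sigma^2,\sigma^3)$ of $3k+4$ bits. One 0/1-valued factor restricts it to the following values, called *tests*:

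- for each $w\in\{0,1\}^k$, a *roll call*, with $\tau=0$, all $w^j=w$, and all $\sigma^j=0$;
- for each clause, a *clause test*, with $\tau=1$ and with $(w^j,\sigma^j)$ equal to its $j$-th literal.

For each $u\in\{0,1\}^k$, create a block. It contains a variable $s_u$ and three copies of $\mathcal T_k$, with challenges $w^1,w^2,w^3$ and outputs $y_u^1,y_u^2,y_u^3$. It also contains the gate
$$z_u=\begin{cases}y_u^1\wedge y_u^2\wedge y_u^3,&\tau=0,\\ \bigvee_{j=1}^3\big(y_u^j\wedge[s_u=\sigma^j]\big),&\tau=1.\end{cases}$$
The query set contains every $s_u$, together with the set $Q_u$ in each of the three tags of block $u$. Thus the blocks have identical factors and differ only in which variables are queried.

A *scenario* is a test together with an assignment to all hidden tag inputs. Let $M$ be the number of scenarios. It has $\mathrm{poly}(v)$ bits. Put $\theta=1/(2Mv)$. Finally, add $k$ hidden bits encoding an integer $c\in\{1,\dots,v\}$, and multiply the model by
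$$\theta^{\left(\sum_u z_u-c\right)^2}.$$
The exponent is a quadratic polynomial in the bits, with integer coefficients of magnitude $O(v^2)$. We use one unary or pairwise factor for each nonconstant monomial, and we absorb the constant into a factor on a bit of $c$. All entries have $\mathrm{poly}(v)$ bits. The construction therefore takes polynomial time and satisfies item 1.

*Orbits.* Let $K$ be the group of $\mathcal T_k$. The group $(K\times K\times K)\wr S_v$, fixing the register and $c$, is contained in $\mathbb A(\mathcal F)$. A block has at most $4m(k)^3$ orbits, so
$$N(\mathcal F)\le 16v^4\,(v+1)^{4m(k)^3}. \tag{2}$$
Let $E=\exp_{-\delta}(v)$. Then $E\ge m(k)$ and $E\ge\ln v$, so $\ln L=O(E^4)$. By (1), $\ln L\le\exp_{\delta/2}(E)=\exp_{-\delta/2}(v)$. This proves item 2.

*The objective.* A query assignment $\mathbf a$ and a scenario determine all gates. Let $S(\mathbf a)$ count the scenarios in which some $z_u$ equals 1. In such a scenario exactly one value of $c$ has weight 1. Every other pair of a scenario and a value of $c$ has weight at most $\theta$. Hence
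$$S(\mathbf a)\le V(\mathbf a)\le S(\mathbf a)+\tfrac12,$$
and $V(\mathbf a)\ge M$ if and only if $S(\mathbf a)=M$.

Different tags have disjoint inputs. As in (★), it follows that $S(\mathbf a)=M$ if and only if both of the following hold:

- **(i)** for each $w$, all three tags of some block answer to $w$;
- **(ii)** for each clause, there are $u$ and $j$ such that $s_u=\sigma^j$ and the $j$-th tag of block $u$ answers to $w^j$.

*Correctness.* If $\psi$ is satisfiable, let $(s_u)$ be a satisfying assignment and use $\mathbf a_u$ in the tags of block $u$. Then (i) and (ii) hold.

Conversely, assume (i) and (ii). Let $\pi(w)$ be a block whose three tags answer to $w$. By (T1), those tags answer to nothing else, so $\pi$ is injective and hence bijective. Give variable $w$ the value $s_{\pi(w)}$. The block in (ii) must be $\pi(w^j)$, so every clause has a true literal. ∎

**Theorem 4.3.** *Under Hypothesis H, no deterministic algorithm solves marginal MAP in time $O(\exp_\alpha(L))$. This holds even without evidence, and even if graph isomorphism tests take unit time.*

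*Proof.* Pad the number of variables of a formula to a power of two and apply Theorem 4.2. Such an algorithm would decide satisfiability in time $O(\exp_{1-\delta/4}(v))$. Isomorphism tests can be simulated in quasi-polynomial time (Babai, 2016). By (1), the total is then $O(\exp_{1-\delta/8}(v))\le2^{v^{o(1)}}$. ∎

The bound also applies to algorithms that return only a maximizer. Using (★) recursively, we can read the names off the maximizer in polynomial time and check the resulting assignment against $\psi$.

## 5 UPPER BOUNDS

We now show that no group has more than a fractional-exponential gap between $N_2$ and $N_q$. We then turn this into an algorithm.

### 5.1 GROUPS WITH FEW ORBITS

A nested tag consists of a few special variables and many interchangeable blocks. Every permutation group has a similar form. Outside a core of $\mathrm{polylog}(N)$ variables, the variables fall into blocks that can be sorted by type. The types are orbits of a smaller group, which has only $\mathrm{polylog}(N)$ orbits on Boolean assignments. This yields two estimates.

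**Proposition 5.1.** *Fix $q\ge3$. For all large $N$, with $\ell=\lceil\log_2N\rceil$,*
$$\log_2\Phi_q(N)\le \ell^{20}\,\Phi_q(\ell^7) \tag{3}$$
*and*
$$\log_2\Phi_q(N)\le 2^{O(\sqrt\ell)}, \tag{4}$$
*where the implied constant depends on $q$.*

The proof is in Appendix B. The recursion (3) carries a bound from one exponential scale to the next, and (4) provides the initial saving.

**Theorem 5.1.** *For each $q\ge3$ there is $\beta_q\in(0,1)$ such that $\Phi_q(N)\le\exp_{\beta_q}(N)$ for all large $N$.*

*Proof.* Let $\varphi(x)=\ln\Phi_q(x^8)+22\ln x$ and take $x$ large. By (4), $\varphi(x)\le x/2$.

Apply (3) with $N=e^{8x}$. Here $\ell\le12x$, so $\ell^7\le x^8$ and $\ell^{20}\le x^{21}$. Hence
$$\varphi(e^x)\le x^{21}\Phi_q(x^8)+22x\le x^{22}\Phi_q(x^8)=e^{\varphi(x)}.$$
Lemma 3.1 gives $\delta_q\in(0,1)$ with $\ln\Phi_q(x)\le\varphi(x)\le\exp_{-\delta_q}(x)$. Take $\beta_q=1-\delta_q$. ∎

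### 5.2 LIFTED MARGINAL MAP ALGORITHM

The algorithm nests two instances of the orbit generation procedure of Holtzen et al. (2019). That procedure starts from the all-false assignment and repeatedly sets one more variable to true. It discards a candidate whose colored graph is isomorphic to that of a stored representative. By induction on the number of true variables, it stores exactly one member of each orbit.

**Algorithm 1:** $\mathtt{LiftedMarginalMAP}(\mathcal F,Q,\mathbf e)$

1. Color each variable as query, hidden, observed true or observed false. Let $G'\le\mathbb A(\mathcal F)$ be the subgroup preserving these colors.
2. Generate representatives of the $G'$-orbits on assignments to $Q$.
3. For each representative $\mathbf a$, generate representatives $\mathbf h$ of the orbits of $\mathrm{Stab}_{G'}(\mathbf a)$ on hidden assignments. Compute $V(\mathbf a)$ as the sum of $|\mathrm{Orb}(\mathbf h)|\cdot F(\mathbf a,\mathbf e,\mathbf h)$ over these representatives.
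4. Return the best $\mathbf a$ and its value.

**Theorem 5.2.** *There is $\beta\in(\alpha,1)$ such that Algorithm 1 solves marginal MAP on all Boolean factor graphs, with any query set and any evidence, in time $O(\exp_\beta(L))$.*

*Proof.* The function $V$ is $G'$-invariant, and $F(\mathbf a,\mathbf e,\cdot)$ is invariant under the stabilizer of $\mathbf a$. So the output is correct.

Each generated pair $(\mathbf a,\mathbf h)$ defines a 6-coloring, which records the value of each variable and whether it is queried, observed or hidden. An element of $\mathbb A(\mathcal F)$ carrying one such coloring to another lies in $G'$. Distinct generated pairs therefore give inequivalent colorings, and there are at most $\Phi_6(L)$ pairs.

Each representative produces at most $|\mathcal F|$ candidates, and each candidate is compared with at most $\Phi_6(L)$ stored representatives. By the orbit-stabilizer theorem, each orbit size is a ratio of automorphism counts of colored graphs. Counting automorphisms reduces in polynomial time to graph isomorphism (Mathon, 1979), which takes quasi-polynomial time (Babai, 2016). The total time is at most
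$$\Phi_6(L)^{O(1)}\cdot\exp\big((\ln L)^{O(1)}\big).$$
By Theorem 5.1 and (1), this is $O(\exp_\beta(L))$ for every $\beta>\beta_6$. ∎

### 5.3 CLOSED-FORM RUNNING TIMES

Call a function *closed-form* if it is built from $x$ and real constants by arithmetic operations, $\exp$ and $\ln$. Every closed-form $T$ that tends to infinity has an integer *level* $p$. This means that $\ln^{(j+p)}T(x)\sim\ln^{(j)}x$ for some $j$, where superscripts denote iteration (Rosenlicht, 1987; Marker and Miller, 1997). For example, $x^{\ln x}$ has level 0 and $2^{\sqrt x}$ has level 1.

**Corollary 5.1.** *Assume Hypothesis H.*

1. *For closed-form $T$ tending to infinity, marginal MAP can be solved in time $O(T(L))$ if and only if $T$ has level at least 1. In particular, if $T$ is achievable, then so is $\exp(\sqrt{\ln T})$.*
2. *Restricted to factor graphs with $N(\mathcal F)\le|\mathcal F|$, marginal MAP has no quasi-polynomial algorithm, and it is not NP-hard under polynomial-time reductions.*

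*Proof.* Taking one more logarithm in the definition of level shows that $\Lambda(T(x))-\Lambda(x)\to p$. So $T$ is eventually above $\exp_\beta$ if $p\ge1$, and eventually below $\exp_\alpha$ if $p\le0$. Theorems 4.3 and 5.2 give the equivalence. The function $\exp(\sqrt{\ln T})$ has the same level as $T$.

For item 2, pad the instance of Theorem 4.2 with constant factors on $\tau$ until its size exceeds the right side of (2). By (1), a quasi-polynomial algorithm would then decide $\psi$ in time $2^{v^{o(1)}}$. A polynomial-time reduction from 3-SAT to the restricted problem, followed by Algorithm 1, would do the same. ∎

## 6 RELATED WORK

**Lifted inference.** The closest work is Holtzen et al. (2019), whose parameter and generation procedure we use. Niepert and Van den Broeck (2014) obtain tractability from exchangeable decompositions of bounded width. Sharma et al. (2018) give lifting rules for marginal MAP in Markov logic networks. Van den Broeck and Davis (2012) and Van den Broeck and Darwiche (2013) study the hardness of evidence on binary relations. These works measure cost by the number of variables or the domain size. We know of no earlier upper or lower bound of the kind proved here in terms of the number of orbits.

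**Hardness constructions.** Summing over a variable that selects a clause appears in the marginal MAP reductions of Park and Darwiche (2004). Encoding a number recursively by its position–bit pairs is used by Frick and Grohe (2004), and such pairs also drive the color reduction of Cole and Vishkin (1986). Our tags combine this encoding with the surplus of subcubes over points.

**Groups with few orbits.** Clote and Kranakis (1991) and Babai et al. (1992) relate the number of orbits to the circuit complexity of invariant functions. Babai and Pyber (1994) show that groups without large alternating composition factors have exponentially many orbits. Falque and Thiéry (2020) classify the closed infinite permutation groups of polynomial profile using nested block systems. The decomposition in Appendix B follows this tradition, and we do not claim its general shape as new. We use it to obtain the quantitative estimates (3) and (4).

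**Intermediate growth.** Fractional exponentials occur in the circuit lower bounds of Miltersen et al. (1999), where they arise from the method of proof. Shipman (2005) asked for a natural problem whose best known running time is intermediate between polynomial and exponential, in a sense that excludes bounds such as $2^{n^{1/3}}$. Under Hypothesis H, marginal MAP on models with $N(\mathcal F)\le|\mathcal F|$ has fractional-exponential bounds on both sides.

## 7 CONCLUSION & FUTURE WORK

Orbit generation extends to marginal MAP on Boolean factor graphs at a fractional-exponential cost. Under ETH, no algorithm avoids a cost of this type. Our bounds leave the best iterate undetermined, both for the running time and for $\Phi_3$. They also leave open whether the lower bound persists for pairwise factors or for approximation within a constant factor.

## A Notation

| Symbol | Meaning |
|---|---|
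| $N_q(G)$ | Number of orbits of $G$ on $q$-colorings |
| $\Phi_q(N)$ | Largest $N_q(G)$ subject to $N_2(G)\le N$ |
| $L$ | Size of a factor graph plus its number of orbits |
| $\exp_\gamma$ | The $\gamma$-th iterate of $\exp$ |
| $\mathcal T_k,\ m(k)$ | The $k$-bit tag and the bound on its number of orbits |
| $G^B$ | Group induced on $B$ by its setwise stabilizer in $G$ |
| $S_b,\ A_b$ | Symmetric and alternating groups of degree $b$ |

## B Proofs

This appendix proves Proposition 5.1. Fix $q$. Throughout, $G$ acts on $n$ variables, $N_2(G)\le2^\ell$, and $\ell$ is a sufficiently large integer. In particular, $n+1\le2^\ell$. Permutations are composed from right to left.

### B.1 Standard Facts

We use three counting facts.

**(F1)** If $H\le G$, then $N_2(G)\le N_2(H)\le[G:H]\,N_2(G)$.

**(F2)** We have $N_2(G)\ge\prod_O N_2(G^O)$, where $O$ ranges over the variable orbits. So there are at most $\ell$ variable orbits.

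**(F3)** Suppose that a group $J$ transitively permutes $b$ disjoint nonempty sets of variables. Then $N_2(J)$ is at least the value of $N_2$ for the induced group of degree $b$, as we see by coloring each set uniformly. Also, if $B$ is one of the sets and $m=N_2(J^B)$, then
$$N_2(J)\ge\binom{b+m-1}{b}\ge\max\Big\{m,\ \frac{m^b}{b!},\ 2^{\min(b,m-1)}\Big\}.$$
Indeed, the 2-colored sets form $m$ classes under $J$. Each class occurs on each set, and the multiset of classes is invariant.

We also use three facts about finite groups. A *section* is a quotient of a subgroup.

**(F4)** A simple section of a group $J$ with normal subgroup $J_0$ is a section of $J_0$ or of $J/J_0$. So if a group is built from symmetric groups of degree at most $d$ by products, wreath products, extensions and subgroups, then it has no section $A_b$ with $b>\max(d,4)$.

**(F5)** A primitive group of degree $b$ that does not contain $A_b$ has order less than $50\,b^{\sqrt b}$ (Maróti, 2002).

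**(F6)** Let $J$ be a subgroup of a direct product of nonabelian finite simple groups that projects onto every factor. Then the factors can be partitioned into classes so that $J$ is the direct product of one full diagonal subgroup for each class (Scott, 1980).

### B.2 Decomposition into Blocks

**Lemma B.1.** *There is a subgroup $H\le G$ of index at most $2^{\ell^5}$ with the following properties.*

1. *Apart from at most $8\ell^4$ variables fixed by $H$, the variables are partitioned into blocks of size at most $8\ell^5$. The blocks are grouped into at most $8\ell^4$ families.*
2. *$H$ permutes the blocks within each family, and it induces the full direct product of the alternating groups on the families.*
3. *If a family has $b\ge64\ell^8$ blocks of size $a$, then $a\log_2b\le2\ell$.*

*Proof.* **Cells.** Put $T=2\ell$. For each variable orbit $O$, choose a maximal chain of invariant partitions $\mathcal P_0,\dots,\mathcal P_d$, running from $\{O\}$ to the partition into singletons. Each part of $\mathcal P_j$ contains $b_j$ parts of $\mathcal P_{j+1}$. By maximality, its stabilizer acts primitively on them.

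By (F3), this primitive group has at most $2^\ell$ orbits on 2-colorings, so its order is at least $2^{b_j-\ell}$. If $b_j>T$, the order exceeds $2^{b_j/2}$, and (F5) shows that the group contains $A_{b_j}$.

Let $i$ be the first index with $b_i>T$, or let $i=d$ if there is none. Call the parts of $\mathcal P_i$ *cells*. If $i<d$, call the parts of $\mathcal P_{i+1}$ *pieces*. If $i=d$, the cells are singletons.

**There are few cells.** For $j\le i$, let $\kappa_j$ be the number of cells in a part of $\mathcal P_j$, and put $\kappa=\kappa_0$. Let $W_i$ be the trivial group on one point, let $W_j=W_{j+1}\wr S_{b_j}$ for $j<i$, and let $m_j=N_2(W_j)$. The action of $G$ on the cells of $O$ embeds in $W_0$, so $m_0\le2^\ell$.

We have $m_j>\kappa_j$. For $j<i$ we also have $b_j!\le T^{b_j-1}$, so (F3) gives $m_j/T\ge(m_{j+1}/T)^{b_j}$. Therefore
$$m_0/T\ge(m_j/T)^{\kappa/\kappa_j}\qquad(j\le i).$$
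If $\kappa\ge2T$, take the largest $j$ with $\kappa_j\ge2T$. Then $\kappa_j\le2T^2$, and so $2^\ell\ge2^{\kappa/(2T^2)}$. In all cases $\kappa\le2T^2\ell=8\ell^3$. By (F2), there are at most $8\ell^4$ cells altogether.

**Pieces are small.** Suppose that each of the $\kappa$ cells of $O$ has $b>T$ pieces of size $p$. Then $G^O\le(S_p\wr S_b)\wr S_\kappa$. It follows that $2^\ell\ge\binom{b+p}{p}\ge2^{\min(b,p)}$, so $p\le\ell$. It also follows that
$$N_2(G^O)\ge\frac1{\kappa!}\binom{b+p}{p}^{\kappa}\ge\Big(\frac b{p\kappa}\Big)^{p\kappa}.$$
Since $p\kappa\le8\ell^4$, we obtain
$$N_2(G^O)\ge b^{p\kappa/2}\qquad\text{if }b\ge64\ell^8. \tag{5}$$

**The subgroup.** Let $H$ consist of the elements that preserve every cell and permute the pieces of each nonsingleton cell evenly. It is normal in $G$, and its index is at most $(8\ell^4)!\,2^{8\ell^4}\le2^{\ell^5}$.

The group $G/H$ has an elementary abelian normal 2-subgroup whose quotient is the action of $G$ on the cells. By (F4), $G/H$ has no section $A_b$ with $b>T$.

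Consider a cell with $b>T$ pieces. The group that $H$ induces on these pieces is a normal subgroup of $A_b$. It cannot be trivial, since $A_b$ would then be a section of $G/H$. So it equals $A_b$.

**Blocks and families.** Apply (F6) to the action of $H$ on all pieces. It groups the nonsingleton cells into classes, and the cells of one class have the same number $b$ of pieces. For $b\ge7$, every automorphism of $A_b$ is conjugation by an element of $S_b$. We can therefore number the pieces of each cell so that every element of $H$ permutes the numbers identically in all cells of a class.

Within a class, the union of the pieces with a given number is a *block*, and these $b$ blocks form a *family*. A block has at most $8\ell^4$ pieces, each of size at most $\ell$. This proves items 1 and 2.

For item 3, the block size $a$ is at most the sum of $p\kappa$ over the variable orbits whose cells have exactly $b$ pieces. By (F2) and (5), $b^{a/2}\le2^\ell$. ∎

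### B.3 Moving Individual Blocks

Call a family *large* if it has at least $\ell^9$ blocks. An element of $H$ that fixes a block setwise may still permute its variables. To sort blocks, we need elements that leave most blocks untouched. We obtain them by the classical commutator argument for producing 3-cycles.

**Lemma B.2.** *For any three distinct blocks $B_1,B_2,B_3$ of a large family, some element of $H$ maps $B_1\to B_2\to B_3\to B_1$ and fixes every variable outside them.*

*Proof.* Let $\mathcal S$ be a set of $8\ell^5+2$ blocks of the family. Let $J\le H$ be the subgroup that preserves every block outside $\mathcal S$, in all families. By Lemma B.1, $J$ induces the alternating group on $\mathcal S$.

Let $J_0\trianglelefteq J$ be the subgroup fixing every variable outside the blocks of $\mathcal S$. The quotient $J/J_0$ embeds in a product of symmetric groups of degree at most $8\ell^5$. By (F4), $J_0$ acts nontrivially on $\mathcal S$. By simplicity, it induces the whole alternating group.

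Now choose two such sets $\mathcal S,\mathcal S'$ that share exactly one block $D$. Choose $g,g'\in H$, supported on the blocks of $\mathcal S$ and $\mathcal S'$ respectively, that both move $D$ to another block. Their supports intersect exactly in $D$. The commutator $gg'g^{-1}g'^{-1}$ therefore maps $D\to gD\to g'D\to D$ and fixes all other variables. Since $H$ is 3-transitive on the family, a conjugate of this commutator has the required form. ∎

In each large family, reserve two blocks $R_1,R_2$ and call the others *ordinary*. For a given large family, let $H'\le H$ be the pointwise stabilizer of $R_1\cup R_2$. By Lemma B.2, $H'$ is transitive on the ordinary blocks of that family.

**Lemma B.3.** *Let $B$ be an ordinary block of this family and let $g\in H'$. Some $h\in H$ fixes every variable outside $R_1\cup R_2\cup B\cup gB$ and agrees with $g$ on $B$. If $gB\ne B$, then $h$ can be chosen to agree also with $g^{-1}$ on $gB$.*

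*Proof.* By Lemma B.2, choose $t$ that maps $B\to R_1\to R_2\to B$ and fixes all other variables. Put $t'=gtg^{-1}$, which is supported on $gB\cup R_1\cup R_2$.

For $x\in B$ we have $tx\in R_1$, so $t'(gx)=gtx=tx$. Thus $t'^{-1}t$ agrees with $g$ on $B$. If $gB=B$, take $h=t'^{-1}t$.

Otherwise, take $h=t\,t'^{-1}t$. Since $t$ fixes $gB$ pointwise, $hx=gx$ for $x\in B$. Since $t^{-1}x\in R_2$ is fixed by $g$, we also have
$$h(gx)=t\,t'^{-1}(gx)=t\,g\,t^{-1}x=x.\qquad∎$$

### B.4 Proof of Proposition 5.1

Let the *core* be the set of variables outside the ordinary blocks. Each family contributes at most $\ell^9$ blocks to the core. By Lemma B.1, the core has at most $8\ell^4+64\ell^{18}\le\ell^{19}$ variables.

**Counting types.** Fix a large family with $b$ blocks of size $a$. The *type* of a $q$-colored ordinary block is its orbit under $H'$. By transitivity, the number of types is $N_q(P)$, where $P=(H')^B$ for any ordinary block $B$ of the family.

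We have $[H:H']\le n^{2a}\le2^{16\ell^6}$. By (F1),
$$N_2(H')\le2^{\ell+\ell^5+16\ell^6}\le2^{\ell^7-1}.$$
By (F3), $N_2(H')\ge2^{\min(b-2,\,N_2(P)-1)}$. Since $b-2\ge\ell^7$, we conclude that $N_2(P)\le\ell^7$. The number of types is therefore at most $\min\{\Phi_q(\ell^7),q^a\}$.

The *histogram* of a coloring on this family records how many ordinary blocks have each type. Each entry has at most $b+1\le2^\ell$ possible values. There are also no more histograms than colorings of the family. So the base-2 logarithm of the number of histograms is at most
$$\min\big\{\ell\,\Phi_q(\ell^7),\ \ \ell\,q^a,\ \ ab\log_2q\big\}. \tag{6}$$

**Sorting.** Suppose that colorings $\chi$ and $\chi'$ have the same histogram on every large family. We claim that some element of $H$ carries $\chi$ to a coloring that agrees with $\chi'$ outside the core.

Process the ordinary blocks one at a time. We maintain that the current coloring agrees with $\chi'$ on the processed blocks and has the same histograms as $\chi'$.

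Let $D$ be the next block. Some unprocessed block $B$ of the same family, possibly $D$ itself, currently has the type that $D$ has under $\chi'$. Choose $g\in H'$ carrying the current coloring of $B$ to $\chi'|_D$, and apply the element $h$ of Lemma B.3. Block $D$ now agrees with $\chi'$. If $B\ne D$, the old coloring of $D$ moves to $B$ by $g^{-1}\in H'$, so it keeps its type. No other ordinary block changes, in any family. This proves the claim.

**Counting orbits.** For each attainable choice of histograms, fix one coloring of the ordinary blocks that realizes it. By the claim, every orbit of $G$ on $q$-colorings contains an extension of one of these colorings to the core. Hence $\log_2N_q(G)$ is at most $\ell^{19}\log_2q$ plus the sum of (6) over at most $8\ell^4$ families.

The first term of (6) gives
$$\log_2N_q(G)\le\ell^{19}\log_2q+8\ell^5\,\Phi_q(\ell^7)\le\ell^{20}\,\Phi_q(\ell^7).$$
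Maximizing over $G$ proves (3).

Finally, item 3 of Lemma B.1 shows that each large family has $a\le\sqrt{2\ell}$ or $b\le2^{\sqrt{2\ell}}$. In the first case, the second term of (6) is $2^{O(\sqrt\ell)}$. In the second case, the third term is $2^{O(\sqrt\ell)}$, because $a\le8\ell^5$. Summing over the families and maximizing over $G$ proves (4). ∎
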